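# Minimax Confidence Bands for Causal Effects on Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are distribution functions, the causal effect map compares two Wasserstein barycentres quantile by quantile. Its doubly robust theory is stated in an integrated norm, whereas applications report simultaneous bands. We determine how narrow such bands can be under ignorability and positivity, for fully observed outcomes on a bounded interval whose barycentres have Lipschitz quantile functions.

Given only nuisance estimates with integrated errors $\varrho_\pi$ and $\varrho_m$, the minimax width is of order $n^{-1/2}+\min\{\varrho_\pi\varrho_m^{1/2},(\varrho_\pi\varrho_m)^{2/3}\}$. The familiar $n^{-1/4}$ requirement therefore becomes $n^{-1/3}$.

Suppose instead that the propensity score is $\alpha$-Hölder and the conditional barycentres are $\beta$-Hölder, in $d$ covariates whose density is bounded above and below. The minimax exponent is then $\min\{1/2,(\alpha+2\beta/3)/d\}$. If the covariate density is known and $\alpha\ge\beta$, it is $\min\{1/2,(6\alpha+4\beta)/(3d+6\alpha+2\beta)\}$. Knowing this density thus moves the smoothness threshold for root-$n$ inference, which it does not do for real-valued outcomes. All lower bounds hold already for the effect on the median.

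## 1 Introduction

Wearable devices and single-cell assays produce an entire distribution for each study unit. For such outcomes, Lin, Kong and Wang (2023), henceforth LKW, introduced the causal effect map $\Delta$. It is the difference between the quantile functions of the Wasserstein barycentres under treatment and control.

Their Theorem 4 bounds the $L^2$ error of a cross-fitted doubly robust estimator by $O_P(n^{-1/2}+\varrho_\pi\varrho_m)$. Here $\varrho_\pi$ is the error in the propensity score, and $\varrho_m$ is the error in the outcome regression, integrated over both covariates and quantile levels. When both errors vanish and their product is $o(n^{-1/2})$, the estimator is asymptotically Gaussian in $L^2$.

From this limit LKW derive a simultaneous band (their Remark 7), and their application reports a band and an interval for the effect on the median. However, neither the supremum nor evaluation at a point is continuous on $L^2$. The following example shows that the distinction matters.

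**Example 1** (Loss of coverage). Let the propensity score be $1/2$. Let each fully observed outcome have quantile function $u/2+U$, with $U$ uniform on $[0,1/2]$ and independent of treatment and covariates. Both outcome regressions equal $m(u)=u/2+1/4$. Put $\varrho=n^{-0.27}$ and $h=\varrho^{2/3}/2$, and in every fold use
$$\hat\pi=\tfrac12+\tfrac14\varrho,\qquad \hat m_0=m,\qquad \hat m_1(u)=m(u)+\tfrac12(h-|u-\tfrac12|)_+ .$$
Both errors are at most $\varrho$, and the hypotheses of LKW's Theorem 4(ii) hold with the uniform reference distribution. The bias at $u=1/2$ is $\{1-1/(2\hat\pi)\}h/2\asymp n^{-0.45}$. The estimated influence functions are uniformly bounded and Lipschitz, so the standard deviation and the width of the band are $O(n^{-1/2})$. Hence the coverage tends to zero.

The example contradicts none of LKW's theorems and does not concern correctly specified parametric fits. It raises the question of whether their conclusion can be strengthened to the supremum norm, by any estimator, and at what price.

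Later work does not settle this question. Luedtke and Chung (2024) develop efficiency theory in Hilbert norms, and Kurisu et al. (2024) and Bhattacharjee et al. (2025) treat other metric spaces. Testa et al. (2025) construct bands for functional outcomes, assuming that the second-order remainder is negligible at every index. Bourarach et al. (2026) find the minimax cost of within-unit sampling for barycentres, under Wasserstein loss and without confounding.

More is known for real-valued outcomes. In the structure-agnostic framework of Balakrishnan et al. (2023), the product $\varrho_\pi\varrho_m$ is optimal (Jin and Syrgkanis, 2024). Over Hölder classes the root-$n$ threshold is $\alpha+\beta=d/2$, whether or not the covariate density is known (Robins et al., 2008, 2009; Liu et al., 2017). A rough unknown density is known to worsen rates that are already slower than root-$n$; see Aronow and Lopatto (2026), Hou and Li (2026) and Park (2026).

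We show that distribution-valued outcomes behave differently in three ways. First, the product of the nuisance errors no longer governs the problem. We find the quantity that does, up to constants, and attain it by binning the fitted regression.

Second, over Hölder classes with an unknown covariate density, the threshold for root-$n$ bands is $\alpha+2\beta/3=d/2$. We find the minimax exponent for all $\alpha$, $\beta$ and $d$.

Third, when the density is known and $\alpha\ge\beta$, the threshold returns to $\alpha+\beta=d/2$, and we again find the exponent. For example, take seven covariates and $\alpha=\beta=2$. Root-$n$ bands exist if the covariate density is known. If it is not, even the effect on the median has minimax rate $n^{-10/21+o(1)}$.

The third result comes from monotonicity. An increment of a quantile function over a short interval may depend sharply on the covariates. But it is bounded and nonnegative with a small mean, so its variance is small. It can therefore be adjusted for confounding at a much finer covariate resolution than the quantile itself.

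Section 2 reviews the framework, and Section 3 defines the models and estimators. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Potential outcomes in the Wasserstein space

We observe $n$ independent copies of $(X,A,Y)$, where $X\in[0,1]^d$, $A\in\{0,1\}$ and $Y=Y(A)$. The potential outcomes $Y(0)$ and $Y(1)$ are random distribution functions on $[0,1]$. Let $Q_a=Y(a)^{-1}$ be their left-continuous quantile functions on $(0,1)$, and let $Q=Q_A$.

The Wasserstein distance $W_2$ is the $L^2(0,1)$ distance between quantile functions. The barycentre of $Y(a)$ therefore has quantile function $\mathbb EQ_a$, and the causal effect map with uniform reference distribution is
$$\Delta(u)=\mathbb EQ_1(u)-\mathbb EQ_0(u),\qquad 0<u<1 .$$
Another known continuous reference distribution $\lambda$ gives $\Delta\circ\lambda$, which only relabels the index $u$.

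### 2.2 Identification

**Assumption 1** (Ignorability). $A$ is independent of $Y(a)$ given $X$, for $a=0,1$.

**Assumption 2** (Positivity). For a fixed $\epsilon\in(0,1/4]$, the propensity score $\pi(x)=P(A=1\mid X=x)$ lies in $[\epsilon,1-\epsilon]$.

The outcome regression $m_a(x,u)=\mathbb E\{Q(u)\mid A=a,X=x\}$ is the quantile function of the conditional barycentre. Under Assumptions 1 and 2, $\Delta=\mathbb E\varphi$, where $\varphi=\varphi_1-\varphi_0$ and
$$\varphi_a(u)=m_a(X,u)+\frac{1(A=a)}{P(A=a\mid X)}\{Q(u)-m_a(X,u)\}.\tag{1}$$

Write $\mathbb P_n$ for the sample average. We call $\hat\Delta$ *uniformly asymptotically linear* if $\|\hat\Delta-\mathbb P_n\varphi\|_\infty=o_P(n^{-1/2})$ uniformly over the model. By Lemma 1 in the Supplementary Material, $\sqrt n(\hat\Delta-\Delta)$ then converges under a fixed law to LKW's Gaussian limit in $\ell^\infty(0,1)$, as simultaneous bands require.

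## 3 Confidence Bands for Causal Effect Maps

### 3.1 Definition of the minimax width

**Definition 1.** The minimax half-width $\mathcal R_n$ of a model is the infimum of all $t$ for which some estimator satisfies $P(\|\hat\Delta-\Delta\|_\infty>t)\le0.05$ throughout the model. The quantity $\mathcal R_n^\circ$ is defined in the same way with the loss $|\hat\Delta(1/2)-\Delta(1/2)|$.

Clearly $\mathcal R_n^\circ\le\mathcal R_n$. Our lower bounds exhibit a $t$ such that every estimator of $\Delta(1/2)$ errs by at least $t$, with probability at least $1/4$, under some law in the model. They therefore cover data-dependent widths too: a uniformly valid 95% interval has half-length at least $t$ with probability at least $1/5$ under some law.

### 3.2 Models

**Assumption 3** (Quantile increments). For fixed $L\ge1$ and $\nu\in[1,2]$, all $u<v$ and $a=0,1$,
$$\mathbb E\{Q_a(v)-Q_a(u)\}\le L(v-u),\qquad \mathbb E\{Q_a(v)-Q_a(u)\}^2\le L^2(v-u)^\nu .$$

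For $\nu=1$, the second inequality follows from the first. The assumption then says only that the barycentres have Lipschitz quantile functions, and individual outcomes may have gaps and atoms. This is the case quoted in the abstract. The case $\nu=2$ holds when every individual outcome has a density of at least $1/L$ on an interval that supports it.

In the *structure-agnostic model*, Assumptions 1–3 hold and the law of $X$ is arbitrary. The statistician also receives functions $\hat\pi,\hat m_0,\hat m_1$, regarded as fixed, such that
$$\mathbb E\{\hat\pi(X)-\pi(X)\}^2\le\varrho_\pi^2,\qquad \mathbb E\int_0^1\{\hat m_a(X,u)-m_a(X,u)\}^2du\le\varrho_m^2 .$$
The worst case is taken over both the law and the supplied functions. We require that $\hat\pi\in[\epsilon,1-\epsilon]$ and that $\hat m_a(x,\cdot)$ be the quantile function of a distribution on $[0,1]$. Projection enforces both requirements without increasing the errors.

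The *Hölder model* supplies no estimates and imposes Assumptions 1–4. Let $\|g\|_{C^\gamma}$ be the maximum of the supremum norms of the derivatives of $g$ of order less than $\gamma$, and of the Hölder constants, with exponent $\gamma+1-\lceil\gamma\rceil$, of those of highest order.

**Assumption 4** (Smoothness). For fixed $\alpha,\beta>0$ and $M\ge2$:

(a) $X$ has a density $f$ with $1/M\le f\le M$;

(b) $\|\pi\|_{C^\alpha}\le M$;

(c) $\|\int_0^1m_a(\cdot,u)g(u)\,du\|_{C^\beta}\le M$ whenever $\int_0^1g^2\le1$, for $a=0,1$.

For $\beta\le1$, part (c) says that the conditional barycentres at $x$ and $x'$ are within $W_2$ distance $M|x-x'|^\beta$. We say that $f$ is *known* if estimators may depend on it.

### 3.3 Estimation

For a function $g$ on $(0,1)$, let $g^h$ be obtained by averaging $g$ over each dyadic interval of length $h$. Dyadic intervals are closed on the right.

In the structure-agnostic model, put
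$$h_*=\max\{\varrho_m^{2/(\nu+1)},(\varrho_\pi\varrho_m)^{2/3}\},$$
and choose the dyadic length $h\in(h_*/2,h_*]$. The *binned estimator* is $\mathbb P_n\varphi$ with $\hat\pi$ and $\hat m_a^h$ substituted in (1).

In the Hölder model we use the Haar expansion of $Q$. Let $I$ be a dyadic interval of length $|I|\ge1/n$, with left and right halves $I^-$ and $I^+$. Define
$$Z_I=\frac2{|I|}\Big(\int_{I^+}Q-\int_{I^-}Q\Big),\qquad b_I=\tfrac12(1_{I^+}-1_{I^-}).$$
We include one further index, of nominal length one, with $Z_I=\int_0^1Q$ and $b_I=1$. Then $\sum_IZ_Ib_I=Q^{h_0}$ for some $h_0\le1/n$. Monotonicity gives $0\le Z_I\le1$.

Let $m_I(x)=\mathbb E(Z_I\mid A=1,X=x)$ and $\zeta=\min(\alpha,\beta,1)/(8d)$. The *multiscale estimator* of $\mathbb EQ_1$ is constructed as follows, and $\mathbb EQ_0$ is treated symmetrically.

(i) Set aside $O(\log^2n)$ folds, each of size $N=\lfloor n/\log^3n\rfloor$. Let $\mathbb P'$ be the average over the remaining $n-o(n)$ observations.

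(ii) On one fold, compute histogram regressions on about $N^{1/2}$ equal cubes, for $\pi$ and for each $m_I$ with $|I|\ge n^{-\zeta}$. Replace each by an admissible function that is closest to it in supremum norm, up to $1/n$. Admissible means $\hat\pi\in[\epsilon,1-\epsilon]$ with $\|\hat\pi\|_{C^\alpha}\le M$, and $\hat m_I\in[0,1]$ with $\|\hat m_I\|_{C^\beta}\le2M|I|^{-1/2}$. For shorter intervals set $\hat m_I=0$. Put $\check m=\sum_I\hat m_Ib_I$.

(iii) On the other folds, estimate
$$B_I=\int f\,(1-\pi/\hat\pi)(m_I-\hat m_I)$$
by the construction of Claim 2 if $f$ is unknown, or of Claim 3 if $f$ is known. Let $\hat B_I$ be a median of $\lceil16\log n\rceil$ independent such estimates.

(iv) Return $\mathbb P'\{\check m+A(Q-\check m)/\hat\pi\}+\sum_I\hat B_Ib_I$.

Step (iii) adapts known devices. These are the series for an inverse Gram matrix in Liu et al. (2017), and the truncation of multilinear expansions in Kerkyacharian and Picard (1996) and Robins et al. (2008). The new element is that, for known $f$, the covariate resolution grows like $|I|^{-\nu}$ as the quantile scale shrinks.

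## 4 Asymptotic Properties

Constants below depend only on the fixed parameters in the assumptions. Our first result identifies what replaces the product $\varrho_\pi\varrho_m$.

**Theorem 1.** *Consider the structure-agnostic model with $\varrho_\pi,\varrho_m\in(0,1]$, and put*
$$\varrho_*=\min\{\varrho_\pi\varrho_m^{\nu/(\nu+1)},\ (\varrho_\pi\varrho_m)^{2/3}\}.$$

*(i) We have $\mathcal R_n^\circ\asymp\mathcal R_n\asymp n^{-1/2}+\varrho_*$, and the binned estimator attains this rate.*

*(ii) If $\varrho_\pi,\varrho_m\to0$ and $\varrho_*=o(n^{-1/2})$, the binned estimator is uniformly asymptotically linear.*

**Remark 1.** If $\varrho_\pi=\varrho_m=\varrho$, root-$n$ bands exist exactly when $\varrho=O(n^{-1/3})$ for $\nu=1$, and exactly when $\varrho=O(n^{-3/10})$ for $\nu=2$. Thus no estimator gives root-$n$ bands uniformly at the error levels of Example 1.

The next two results concern the Hölder model.

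**Theorem 2.** *Suppose that Assumptions 1–4 hold and $f$ is unknown. Put $r_{\rm U}=\min\{1/2,(\alpha+2\beta/3)/d\}$.*

*(i) For all large $n$,*
$$n^{-r_{\rm U}}e^{-C\sqrt{\log n}}\le\mathcal R_n^\circ\le\mathcal R_n\le n^{-r_{\rm U}}(\log n)^C .$$

*(ii) If $\alpha+2\beta/3>d/2$, then $\mathcal R_n\asymp n^{-1/2}$ and the multiscale estimator is uniformly asymptotically linear.*

**Theorem 3.** *Suppose that Assumptions 1–4 hold, $f$ is known, and $\alpha\ge\beta$. Put*
$$r_{\rm K}=\begin{cases}\dfrac12,&\alpha+\beta\ge d/2,\\[2mm] \dfrac{2\alpha+2\beta}{d+2\alpha+2\beta},&d/(2\nu)\le\alpha+\beta<d/2,\\[3mm] \dfrac{6\alpha+4\beta}{3d+6\alpha+(4-2\nu)\beta},&\alpha+\beta<d/(2\nu).\end{cases}$$

*(i) For all large $n$, $\ cn^{-r_{\rm K}}\le\mathcal R_n^\circ\le\mathcal R_n\le n^{-r_{\rm K}}(\log n)^C$.*

*(ii) If $\alpha+\beta>d/2$, then $\mathcal R_n\asymp n^{-1/2}$ and the multiscale estimator is uniformly asymptotically linear.*

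**Remark 2.** The middle exponent is that of Robins et al. (2008, 2009) for real-valued outcomes. Its range is empty when $\nu=1$. When $\nu=2$, it gives way to the slower third exponent at $\alpha+\beta=d/4$. For $\alpha=\beta$ and any $\nu$, the root-$n$ threshold is $d/4$ with known $f$ and $3d/10$ with unknown $f$.

**Remark 3.** The lower bounds for $\nu=2$ use only outcomes whose densities lie between $1$ and $2$ on an interval. All lower bounds persist if one observes only a sample from each $Y_i$, since that sample can be simulated from $Y_i$.

Some restriction on $\alpha$ is needed in Theorem 3, because infinitely many further lower bounds apply.

**Proposition 1.** *Suppose that Assumptions 1–4 hold and $f$ is known, with any $\alpha,\beta>0$. For each integer $k\ge1$ and all large $n$,*
$$\mathcal R_n^\circ\ge c_kn^{-\min(1/2,r_k)},\qquad r_k=\frac{(k+1)(3k\alpha+2\beta)}{3k(d+2\alpha)+(4-2\nu)\beta}.$$
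*In particular, root-$n$ estimation is impossible if, for some $k$,*
$$k\alpha+\Big(\frac23+\frac\nu{3k}\Big)\beta<\frac d2 .\tag{2}$$

For example, (2) holds with $k=3$ when $\beta=d/2$ and $\alpha<d/54$, although $\alpha+\beta>d/2$.

## 5 Discussion

Wasserstein accuracy of an outcome regression allows its error to concentrate near a single quantile level. We have quantified what this costs any band or pointwise interval for the causal effect map. In practice, the product condition alone should not be taken to justify such inference when the nuisance functions are fitted flexibly.

Theorem 1 is sharp up to constants. Theorems 2 and 3 determine exponents, and leave subpolynomial and logarithmic gaps, respectively, at and below the root-$n$ thresholds. We have not determined the known-density exponent in general for $\alpha<\beta$. Our estimators use the error bounds or smoothness indices and require fully observed outcomes. Adaptive tuning, and the combination with within-unit sampling, remain to be studied.

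## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bhattacharjee, S., Li, B., Wu, X. and Xue, L. (2025). Doubly robust estimation of causal effects for random object outcomes with continuous treatments. arXiv:2506.22754.

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 1564–1597.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

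Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24, 485–507.

Kurisu, D., Zhou, Y., Otsu, T. and Müller, H.-G. (2024). Geodesic causal inference. arXiv:2406.19604.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. *J. R. Stat. Soc. B* 85, 378–398. Numbering follows arXiv:2101.01599.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. and Chung, I. (2024). One-step estimation of differentiable Hilbert-valued parameters. *Ann. Statist.* 52.

Park (2026). Work on the expected conditional covariance under rough design, cited here as reported in *Extrapolation beyond overlap: minimax risk and model sensitivity*, arXiv:2612.45279.

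Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Testa, L., Boschi, T., Chiaromonte, F., Kennedy, E. H. and Reimherr, M. (2025). Doubly-robust functional average treatment effect estimation. arXiv:2501.06024.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

---

# Supplementary Material

We write $\lesssim$ for inequality up to a constant, and $\lessapprox$ for inequality up to a constant times a fixed power of $\log n$. All bounds are uniform over the model. Put $\bar\alpha=\alpha/d$ and $\bar\beta=\beta/d$.

For the upper bounds it suffices to estimate $\mathbb EQ_1$. Write $m=m_1$, $S=1-A/\hat\pi(X)$ and $s=1-\pi/\hat\pi$, so that $\mathbb E(S\mid X)=s(X)$. Expectations are conditional on the fitted nuisance functions. Both estimators have the form $\hat\theta=\mathbb P'\{\check m+A(Q-\check m)/\hat\pi\}+\hat B$, and direct subtraction gives
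$$\hat\theta-\mathbb P'\varphi_1=\underbrace{(\mathbb P'-\mathbb E)\Big\{A\Big(\frac1{\hat\pi}-\frac1\pi\Big)(Q-m)+S(\check m-m)\Big\}}_{\rm I}+\underbrace{\hat B-\mathbb E\{s\,(m-\check m)\}}_{\rm II}.\tag{S1}$$
Ignorability, Assumption 3 and Jensen's inequality imply, for every $u$,
$$\mathbb E|(m-m^h)(X,u)|\le Lh,\qquad \mathbb E(m-m^h)^2(X,u)\le L^2h^\nu .\tag{S2}$$

## S1 Proof of the Upper Bounds in Theorem 1

Here $\mathbb P'=\mathbb P_n$, $\check m=\hat m_1^h$ and $\hat B=0$. Jensen's inequality gives $\mathbb E(m^h-\check m)^2(X,u)\le\varrho_m^2/h$. Since $|s|\lesssim1$ and $\mathbb Es^2\lesssim\varrho_\pi^2$, (S2) yields
$$\|{\rm II}\|_\infty\lesssim\varrho_\pi\varrho_mh^{-1/2}+\min(h,\varrho_\pi h^{\nu/2}).$$

By definition, $\varrho_\pi\varrho_mh_*^{-1/2}=\varrho_*$. This number equals $h_*$ if $h_*=(\varrho_\pi\varrho_m)^{2/3}$, and it equals $\varrho_\pi h_*^{\nu/2}$ otherwise. Hence $\|{\rm II}\|_\infty\lesssim\varrho_*$.

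Lemma 1 bounds the expected supremum norms of I and $(\mathbb P_n-\mathbb E)\varphi_1$ by $Cn^{-1/2}$. Markov's inequality then gives the upper bound in part (i).

Under the conditions of part (ii), the integrand in I has second moment at most $C(\varrho_\pi^2+\varrho_m^2/h+h^\nu)$, which tends to zero. Lemma 1 gives $\mathbb E\|{\rm I}\|_\infty=o(n^{-1/2})$, proving part (ii). ∎

## S2 Proof of the Upper Bounds in Theorems 2 and 3

In this section, norms of functions of $x$ refer to Lebesgue measure. Fix an index $I$ and write $h=|I|$.

For a dyadic interval, $Z_I$ is an average of increments $Q(u+h/2)-Q(u)$. It is also the inner product of $Q$ with a function of $L^2$ norm $2h^{-1/2}$. Therefore
$$\|m_I\|_1\lesssim h,\qquad \int\mathbb E(Z_I^2\mid A=1,X=x)\,dx\lesssim h^\nu,\qquad \|m_I\|_{C^\beta}\le2Mh^{-1/2}.$$
These bounds also hold for the additional index.

By Chernoff's and Hoeffding's inequalities, with probability $1-o(1)$ every histogram in step (ii) has supremum error
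$$\lesssim n^{\zeta/2}N^{-\min(\alpha,\beta,1)/(2d)}+N^{-1/4}\log n\lessapprox n^{-2\zeta}.$$
Each target is admissible, so the replacement step at most doubles this error and adds $1/n$. We condition on the first fold and work on this event.

Put $e=m_I-\hat m_I$ and $R=A\{Z_I-\hat m_I(X)\}/\hat\pi(X)$, so that $B_I=\int fse$. For large $n$, we have $\|e\|_\infty\le n^{-\zeta}\le h$ if $h\ge n^{-\zeta}$. Otherwise $e=m_I$. In both cases $|e|\le1$ and
$$\begin{gathered}\|s\|_{C^\alpha}\lesssim1,\qquad\|s\|_\infty\lesssim n^{-\zeta},\qquad\|e\|_{C^\beta}\lesssim h^{-1/2},\\ \|e\|_1\lesssim\min(h,n^{-\zeta}),\qquad\int\mathbb E(R^2\mid X=x)\,dx\lesssim h^\nu .\end{gathered}\tag{S3}$$

Partition $[0,1]^d$ into $K_l=2^{ld}$ dyadic cubes. Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each cube, and let $\Pi_{-1}=0$. The kernel of $\Pi_l$ is $O(K_l)$ and vanishes unless its arguments share a cube. Hence these operators are uniformly bounded on $L^1$ and $L^\infty$. Together with Taylor's theorem, this gives
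$$\|s-\Pi_ls\|_\infty\lesssim K_l^{-\bar\alpha},\qquad\|e-\Pi_le\|_1\lesssim\Omega(K_l),$$
where, for every $\tau\in[0,1]$,
$$\Omega(K):=\min(h,h^{-1/2}K^{-\bar\beta})\le h^{1-3\tau/2}K^{-\tau\bar\beta}.\tag{S4}$$

*Proof of the upper bounds, given Claims 1–3.* Suppose that each estimate in step (iii) has root mean squared error at most $t_n\lessapprox n^{-r}$. Each is then within $2t_n$ of $B_I$ with probability at least $3/4$. By Hoeffding's inequality, so is their median with probability at least $1-n^{-2}$.

There are $O(n)$ indices, and $\sum_I|b_I(u)|\lesssim\log n$ for every $u$. Moreover, (S2) gives
$$\Big\|\mathbb E\{s(m-\check m)\}-\sum_IB_Ib_I\Big\|_\infty\lesssim1/n .$$
Thus $\|{\rm II}\|_\infty\lessapprox n^{-r}+n^{-1}$ with probability $1-o(1)$. Claims 2 and 3 supply $r$. The assertions now follow from (S1), Claim 1, and Lemma 1 applied to $\varphi_1$. ∎

**Claim 1.** *Both $\|{\rm I}\|_\infty$ and $\|(\mathbb P'-\mathbb P_n)\varphi_1\|_\infty$ are $o_P(n^{-1/2})$.*

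For some dyadic $h_1\le n^{-\zeta}$,
$$\check m-m=(m^{h_1}-m)+\sum_{|I|\ge n^{-\zeta}}(\hat m_I-m_I)b_I .$$
By Hoeffding's inequality and a union bound, the sum contributes $\lessapprox n^{-1/2-\zeta}$ to I with probability $1-o(1)$. The rest of the integrand has the form required by Lemma 1, and its second moment is $O(n^{-\zeta})$ by (S2) and (S3).

For the second assertion, let $\mathbb P''$ be the average over the $n''=o(n)$ reserved observations. Then $\mathbb P'-\mathbb P_n=(n''/n)(\mathbb P'-\mathbb P'')$. Lemma 1, applied unconditionally, bounds the expected norm by $C\sqrt{n''}/n$. ∎

**Claim 2.** *Without knowledge of $f$, each $B_I$ can be estimated from $O(\log n)$ folds with root mean squared error $\lessapprox n^{-r}$. Here $r=r_{\rm U}$ if $\alpha+2\beta/3\le d/2$, and $r>1/2$ otherwise.*

*Approximation.* The weight $w=f\pi/\hat\pi$ lies between $c_1=\epsilon/M$ and $c_2=M/\epsilon$. With $\tilde s=\hat\pi/\pi-1$, we have $B_I=\int w\tilde se$ and $\|\tilde s\|_{C^\alpha}\lesssim1$.

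Fix $K=K_l\le cN$, with $c$ small. Let $\mathbf p$ be an orthonormal basis of the range of $\Pi_l$, with each element supported on one cube. A subscript $F$ denotes the block belonging to the cube $F$, so $|\mathbf p_F|^2\lesssim K$. Define
$$\mathbf u=\mathbb E(S\mathbf p)=\int w\tilde s\,\mathbf p,\qquad\mathbf v=\mathbb E(R\mathbf p)=\int we\,\mathbf p,\qquad\mathbf G=\mathbb E(A\mathbf p\mathbf p^\top/\hat\pi)=\int w\,\mathbf p\mathbf p^\top .$$

The matrix $\mathbf G$ is block diagonal with eigenvalues in $[c_1,c_2]$. The $L^2(w)$ projection $\Pi^w$ onto the same space is therefore also uniformly bounded on $L^\infty$, and $\|\tilde s-\Pi^w\tilde s\|_\infty\lesssim K^{-\bar\alpha}$. By orthogonality and (S4) with $\tau=2/3$,
$$|B_I-\mathbf u^\top\mathbf G^{-1}\mathbf v|=\Big|\int w(\tilde s-\Pi^w\tilde s)(e-\Pi_le)\Big|\lesssim K^{-\gamma},\qquad\gamma=\bar\alpha+2\bar\beta/3 .$$

*Estimator.* The matrix $\mathbf H=\mathrm{id}-\mathbf G/c_2$ has norm at most $q=1-c_1/c_2<1$. Since $|\mathbf u|,|\mathbf v|\lesssim1$, for some $J=O(\log n)$ we have
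$$\mathbf u^\top\mathbf G^{-1}\mathbf v=c_2^{-1}\sum_{j=0}^J\mathbf u^\top\mathbf H^j\mathbf v+O(1/n).$$
We estimate the $j$th summand without bias by $T_j=\hat{\mathbf u}^\top\hat{\mathbf H}_1\cdots\hat{\mathbf H}_j\hat{\mathbf v}$, where each factor is a sample average over its own fold.

*Variance.* For a fixed vector $y$ and $c$ small enough,
$$\mathbb E|(\hat{\mathbf H}_iy)_F|^2\le(q^2+CK/N)|y_F|^2\le|y_F|^2 .\tag{S5}$$
Put $\vartheta=n^{-\zeta}+K/N$. By (S3), $\mathbb E|\hat{\mathbf u}_F|^2\lesssim\vartheta/K$ and $\mathbb E|\hat{\mathbf v}|^2\lesssim\vartheta$.

The Efron–Stein inequality bounds $\mathrm{var}(T_j)$ by the sum, over folds, of the expected variance given all other folds. The fold of $\hat{\mathbf u}$ contributes at most
$$CN^{-1}\mathbb E|\hat{\mathbf H}_1\cdots\hat{\mathbf H}_j\hat{\mathbf v}|^2\lesssim\vartheta/N,$$
by (S5). The same argument applies to the fold of $\hat{\mathbf v}$. For the fold of $\hat{\mathbf H}_i$, write $T_j=y^\top\hat{\mathbf H}_iz$, where $y$, $\hat{\mathbf H}_i$ and $z$ are independent. Its contribution is at most
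$$\frac CN\,\mathbb E\int(y^\top\mathbf p)^2(z^\top\mathbf p)^2\lesssim\frac KN\sum_F\mathbb E|y_F|^2\,\mathbb E|z_F|^2\lesssim\frac{\vartheta^2}N .$$

The total root mean squared error is therefore
$$\lessapprox K^{-\gamma}+n^{-(1+\zeta)/2}+K^{1/2}/n .$$
Take $K\asymp N$ if $\gamma\le1/2$, and $K\asymp n^{2/(1+2\gamma)}$ otherwise. ∎

**Claim 3.** *If $f$ is known and $\alpha\ge\beta$, each $B_I$ can be estimated from $O(1)$ folds with root mean squared error $\lessapprox n^{-r}$. Here $r=r_{\rm K}$ if $\alpha+\beta\le d/2$, and $r>1/2$ otherwise.*

*Expansion.* Let $g_0(x)=\mathbb E(R\mid X=x)$, so that $g_0=(1-s)e$. Since $\alpha\ge\beta$, the function $g_0$ satisfies the same bounds as $e$ in (S3). In particular, $\|g_0-\Pi_lg_0\|_1\lesssim\Omega(K_l)$. Also,
$$B_I=\sum_{j=1}^{\lceil1/\zeta\rceil}\int fg_0s^j+O(1/n).$$
It suffices to treat one $j$.

Put $g_1=\dots=g_j=s$, and expand each factor as $g_i=\sum_{l_i\ge0}(\Pi_{l_i}-\Pi_{l_i-1})g_i$. These series converge absolutely in supremum norm. Group the terms by the first index $t$ at which the largest level occurs, and sum over $l_t$. This expresses $\int fg_0s^j$ as a sum, over $t$ and $(l_i)_{i\ne t}$, of terms
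$$T=\int f\prod_{i=0}^jP_ig_i,\qquad P_i=\Pi_{l_i}-\Pi_{l_i-1}\quad(i\ne t),\qquad P_t=\mathrm{id}-\Pi_{l'} .$$
Here $l'$ is the largest of the numbers $l_i$ for $i<t$ and $l_i-1$ for $i>t$. Every $P_i$ is an orthogonal projection.

*Size of a term.* Arrange the numbers $K_{l_i}$, $i\ne t$, as $K_{(1)}\ge\dots\ge K_{(j)}$. Bounding the factor $i=0$ in $L^1$ and the others in $L^\infty$ gives
$$|T|\lesssim\Omega(K_{(1)})\prod_{i=1}^jK_{(i)}^{-\bar\alpha}.\tag{S6}$$
This is immediate for $t=0$. For $t\ne0$, it uses
$$K_{(1)}^{-\bar\alpha}\,\Omega(K_{l_0})\le K_{l_0}^{-\bar\alpha}\,\Omega(K_{(1)}),$$
which holds because $K^{\bar\alpha}\Omega(K)$ is nondecreasing when $\alpha\ge\beta$.

*Truncation.* Fix $K\in[1,n^2]$, and retain the terms with
$$K_{(1)}\prod_{i=2}^j\max(1,K_{(i)}/n)\le K.\tag{S7}$$
There are $O(\log^jn)$ of them.

Consider a discarded term. If $j=1$ or $K_{(2)}\le n$, then $K_{(1)}>K$, and (S6) is at most $C\,\Omega(K)K^{-\bar\alpha}$. Otherwise $K_{(1)}>n$ and $\prod_iK_{(i)}>nK$. The monotonicity of $K^{\bar\alpha}\Omega(K)$ and of $\Omega$ then gives
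$$|T|\lesssim\Omega(n)n^{-\bar\alpha}K^{-\bar\alpha}\le\Omega(n^2)K^{-\bar\alpha}\le\Omega(K)K^{-\bar\alpha}.$$

By (S6), the terms with $K_{(1)}>n^{1/\bar\alpha}$ have total size $O(1/n)$. There are $O(\log^jn)$ others. The truncation error is thus $\lessapprox\Omega(K)K^{-\bar\alpha}+1/n$.

*Estimator.* Put $G_0=R$ and $G_i=S$ for $i\ge1$. Using a separate fold for each $i$, let $\Xi_i$ be the signed measure that places mass $G_i/\{Nf(X)\}$ at each observed $X$. Its mean is $g_i\,dx$. For $i\ne t$, the operator $P_i$ acts on measures through its kernel. By independence and self-adjointness,
$$\hat T=\int P_t\Big(f\prod_{i\ne t}P_i\Xi_i\Big)\,d\Xi_t$$
is unbiased for $T$. We sum these estimates over the retained terms.

*Variance.* Let $\Xi_i^\circ=\Xi_i-g_i\,dx$. Multilinearity gives $\hat T-T=\sum_{\mathcal I\ne\emptyset}T_{\mathcal I}$, where $T_{\mathcal I}$ uses $\Xi_i^\circ$ for $i\in\mathcal I$ and $g_i\,dx$ for the other indices. Choose $i^*\in\mathcal I$, taking $i^*=t$ whenever $t\in\mathcal I$. Then
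$$T_{\mathcal I}=\int P_{i^*}\Phi\,d\Xi_{i^*}^\circ,\qquad\Phi=f\prod_{i\in\mathcal I\setminus\{i^*\}}P_i\Xi_i^\circ\prod_{i\notin\mathcal I}P_ig_i .$$
The factors of $\Phi$ are independent of each other and of $\Xi_{i^*}$. Writing $v_i(x)=\mathbb E(G_i^2\mid X=x)$, we obtain
$$\mathbb ET_{\mathcal I}^2\lesssim N^{-1}\int v_{i^*}\,\mathbb E(P_{i^*}\Phi)^2\lesssim\begin{cases}N^{-1}h^\nu\sup_x\mathbb E\Phi^2(x),&i^*=0,\\ N^{-1}\int\mathbb E\Phi^2,&i^*\ne0 .\end{cases}$$
The first case uses (S3), the kernel bound and Minkowski's inequality. The second uses $v_{i^*}\lesssim1$ and contraction in $L^2$.

The kernel bound and (S3) control the possible factors of $\Phi$:
$$\begin{aligned}i\ge1:&\qquad\sup_x\mathbb E(P_i\Xi_i^\circ)^2\lesssim K_{l_i}/N,&&\|P_ig_i\|_\infty\lesssim n^{-\zeta};\\ i=0:&\qquad\int\mathbb E(P_0\Xi_0^\circ)^2\lesssim h^\nu K_{l_0}/N,&&\int(P_0g_0)^2\lesssim\min(h^\nu,n^{-\zeta}).\end{aligned}$$
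The bounds on the left are needed only for $i\ne t$. If $|\mathcal I|=1$, these bounds give $\mathbb ET_{\mathcal I}^2\lesssim n^{-\zeta}/N$. If $|\mathcal I|\ge2$, they give
$$\mathbb ET_{\mathcal I}^2\lesssim\frac{h^\nu}N\prod_{i\in\mathcal I\setminus\{i^*\}}\frac{K_{l_i}}N\lessapprox\frac{h^\nu K}{n^2},$$
by (S7). The root mean squared error for $B_I$ is therefore
$$\lessapprox n^{-(1+\zeta)/2}+(h^\nu K)^{1/2}/n+\Omega(K)K^{-\bar\alpha}.\tag{S8}$$

*Choice of resolution.* Let $\tau$ be the largest number in $[0,1]$ satisfying
$$1-3\tau/2+\nu(\bar\alpha+\tau\bar\beta)\ge0 .$$
Put $\gamma=\bar\alpha+\tau\bar\beta$ and $r_*=2\gamma/(1+2\gamma)$.

If $h\le n^{-r_*}$, estimate $B_I$ by zero, which suffices because $|B_I|\lesssim h$. Otherwise take
$$K=n^{2-2r_*}h^{-\nu},$$
which lies in $[1,n^2]$ because $\nu\le2$. The second term of (S8) equals $n^{-r_*}$. By (S4), the third is at most
$$h^{1-3\tau/2+\nu\gamma}\,n^{-(2-2r_*)\gamma}\le n^{-r_*}.$$

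If $\nu(\bar\alpha+\bar\beta)\ge1/2$, then $\tau=1$ and $\gamma=\bar\alpha+\bar\beta$. Otherwise
$$\tau=\frac{2+2\nu\bar\alpha}{3-2\nu\bar\beta},\qquad\gamma=\frac{3\bar\alpha+2\bar\beta}{3-2\nu\bar\beta}.$$
Substitution shows that $r=\min\{r_*,(1+\zeta)/2\}$ is as claimed. ∎

## S3 Proof of the Lower Bounds

We compare two mixtures over cells, as in Robins et al. (2009), Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Within a cell we use moment matching in the manner of Lepski et al. (1999). Exploiting a rough covariate density is the theme of the rough-design papers cited in Section 1. The argument below is self-contained.

### S3.1 A family of outcomes

Let $h,z,p,\sigma\in(0,1]$ satisfy
$$\sigma pz\le h,\qquad\sigma pz^2\le h^\nu .\tag{S9}$$
Let $J_1$ rise linearly from $0$ to $1$ on $[(1-h)/2,1/2]$, and let $J_{-1}$ do so on $[1/2,(1+h)/2]$. Extend both continuously as constants, and put $J_0=0$.

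Let $\mathcal X_0=[0,\sigma]\times[0,1]^{d-1}$. This set has probability $\sigma$ in all our constructions. Given a function $\eta$ with $|\eta|\le1/2$, draw $V\in\{-1,0,1\}$ independently of $A$ given $X$, with
$$P(V=\pm1\mid X=x)=p\,1_{\mathcal X_0}(x)\{1\pm\eta(x)\}/2 .$$
Define
$$Q_0(u)=u/2,\qquad Q_1(u)=u/2+zJ_V(u)/4 .$$

Consider an increment of $Q_1$ over an interval of length $t$. By (S9), its mean is at most $t$, and its root mean square is at most
$$t/2+h^{\nu/2}\min(1,2t/h)/4\le t^{\nu/2}.$$
Thus Assumption 3 holds. Furthermore,
$$m_1(x,u)=\frac u2+\frac{pz}8\,1_{\mathcal X_0}(x)\big\{(J_1+J_{-1})(u)+\eta(x)(J_1-J_{-1})(u)\big\},\tag{S10}$$
$$\int_0^1(J_1-J_{-1})^2\le h,\qquad\Delta(1/2)=\frac{pz}8\Big(\sigma+\int_{\mathcal X_0}f\eta\Big).$$

Let $\psi(y)$ equal $1$ if the first coordinate of $y$ is below $1/2$, and $-1$ otherwise. For the bound $\mathcal R_n^\circ\gtrsim n^{-1/2}$, take $h=z=p=\sigma=1$ and $\pi=1/2$.

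- In the Hölder model, use $f=1$ and $\eta=\pm cn^{-1/2}$.
- In the structure-agnostic model, use $\eta=\psi/2$ and $f=1\pm cn^{-1/2}\psi$, and supply the true nuisance functions.

In each case the two joint laws are within total variation $1/4$ for small $c$, while the values of $\Delta(1/2)$ differ by a multiple of $n^{-1/2}$. The two-point argument gives the bound.

### S3.2 Two priors

Take three disjointly supported translates $\phi_1,\phi_2,\phi_3$ of a nonzero smooth bump with values in $[0,1]$, all supported in $(0,1/2)\times(0,1)^{d-1}$. Then $\phi=\phi_1-(\phi_2+\phi_3)/2$ satisfies
$$\int\phi=0,\qquad\int\phi^i>0\quad\text{for all integers }i\ge2 .$$

Let $K$ be a $d$th power. Divide $\mathcal X_0$ into a regular grid of $K$ cells, and let $y\in[0,1]^d$ be the rescaled coordinate within a cell. Fix $\delta,\kappa\in(0,1/4]$ and an integer $k\ge1$. Independently in each cell, draw $j\sim\mathrm{Bin}(k,1/2)$ and an independent uniform sign $\xi$, and put $\omega=j/k$.

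We specify $f_a=2f\,P(A=a\mid X=\cdot)$, a sign $\chi$ and a number $D$ in one of two ways:

| Design | $f_1$ | $f_0$ | $\chi$ | $D$ |
|---|---|---|---|---|
| Fixed density | $1+\delta\omega\phi$ | $1-\delta\omega\phi$ | $(-1)^j$ | $\delta$ |
| Varying density | $1+\omega\psi/4$ | $f_1+\delta\xi\phi$ | $(-1)^j\xi$ | $1$ |

The two priors set $\eta=+\kappa\chi\phi/f_1$ and $\eta=-\kappa\chi\phi/f_1$, respectively. Outside $\mathcal X_0$, put $f=1$ and $\pi=1/2$.

Every cell has probability exactly $\sigma/K$. Also $|\eta|\le1/3$, $f\in[1/2,2]$ and $\pi\in[1/4,3/4]$. The first design has $f\equiv1$.

Since $\int\phi=0$, we have $\int_{\mathcal X_0}f\eta=\pm\sigma\kappa\bar\Gamma$, where $\bar\Gamma$ is the average of $K$ independent copies of
$$\Gamma=\chi\int\frac{(f_0+f_1)\phi}{2f_1}\,dy=\chi\int\frac{(f_0-f_1)\phi}{2f_1}\,dy .$$
In particular, $|\Gamma|\le2\delta$.

The standard finite-difference identities give
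$$\mathbb E\{(-1)^j\omega^i\}=0\quad(0\le i<k),\qquad\mathbb E\frac{(-1)^j}{1+t\omega}=\frac{k!\,\{t/(2k)\}^k}{\prod_{i=1}^k(1+ti/k)}\quad(|t|<1).\tag{S11}$$
For the fixed density, apply the second identity with $t=\delta\phi(y)$ and use $\int\phi^{k+1}>0$. For the varying density, apply it with $t=1/4$ and use $k!\ge(k/e)^k$. We obtain
$$\mathbb E\Gamma\ge\begin{cases}c_k\delta^k,&\text{fixed density, if }\delta\le c_k',\\ c\,\delta\,30^{-k},&\text{varying density.}\end{cases}\tag{S12}$$

**Claim 4.** *Suppose that $\mathbb E\Gamma>0$ and*
$$K\ge n,\qquad np\kappa^2(D^2n/K)^k\le e^{-64}/16,\qquad K(\mathbb E\Gamma)^2\ge128\delta^2 .\tag{S13}$$
*Then every estimator of $\Delta(1/2)$ errs by at least $t_0=\sigma pz\kappa\,\mathbb E\Gamma/16$, with probability at least $1/4$, under some law in the support of the two priors.*

An observation in a given cell is equivalent to $(y,a,v)$, where $v$ is the value of $AV$. Let $P_0$ be its law when $f_0=f_1=1$ and $\eta=0$. Its density with respect to $P_0$ is
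$$f_a(y)\pm\kappa\chi v\phi(y)\in[1/2,3/2].$$

For $\ell$ observations in that cell, the mixture densities $\Lambda_\pm$ are therefore at least $2^{-\ell}$. Since $\chi^2=1$,
$$\Lambda_+-\Lambda_-=2\sum_{\substack{\mathcal T\subset\{1,\dots,\ell\}\\|\mathcal T|\text{ odd}}}\ \prod_{i\in\mathcal T}\{\kappa v_i\phi(y_i)\}\ \mathbb E\Big\{\chi\prod_{i\notin\mathcal T}f_{a_i}(y_i)\Big\}.$$

For fixed $\xi$, the last product is a polynomial in $\omega$ of degree less than $\ell$. By (S11), the expectation vanishes if $\ell\le k$.

For every $\ell$, the expectation is at most $2^\ell D^k$ in absolute value. For the varying density this follows from $f_a\le2$. For the fixed density, expand the product and note that only monomials with at least $k$ factors $\delta\omega$ survive. Hence
$$|\Lambda_+-\Lambda_-|\le4^\ell\kappa D^k\,1(\text{some }v_i\ne0).$$
The indicated event has probability at most $\ell p$ under $P_0^{\otimes\ell}$, so
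$$\int(\Lambda_+^{1/2}-\Lambda_-^{1/2})^2\,dP_0^{\otimes\ell}\le64^\ell p\kappa^2D^{2k}\,1(\ell>k).$$

The cell labels of the $n$ observations have the same law under both mixtures, as do the observations outside $\mathcal X_0$. Given the labels, different cells are independent. Each cell contains $\ell$ observations with probability at most $(n/K)^\ell/\ell!$. By subadditivity over products, the squared Hellinger distance between the full mixtures is at most
$$Kp\kappa^2D^{2k}\sum_{\ell>k}\frac{(64n/K)^\ell}{\ell!}\le e^{64}np\kappa^2(D^2n/K)^k\le\frac1{16}.$$
Their total variation distance is thus at most $1/4$.

By Chebyshev's inequality, $\bar\Gamma\ge\mathbb E\Gamma/2$ with probability at least $7/8$. On this event, an estimation error below $t_0$ means that the sign of $\hat\Delta(1/2)-\sigma pz/8$ identifies the prior. The two error probabilities of any test sum to at least $3/4$. The two probabilities of an estimation error of at least $t_0$ therefore sum to at least $3/4-2/8=1/2$. ∎

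### S3.3 Choice of parameters

*Theorem 1.* Use the fixed density with $k=p=1$, $\kappa=1/4$, and
$$h=h_*,\qquad\sigma=\max(h^{2-\nu},\varrho_\pi^2),\qquad z=h/\sigma,\qquad\delta=c\varrho_\pi\sigma^{-1/2},$$
where $c$ is small. Then $z\le1$, $\delta\le c$, and (S9) holds. The definition of $h_*$ gives
$$h^3/\sigma=\min(h^{1+\nu},h^3/\varrho_\pi^2)=\varrho_m^2 .$$

Supply $\hat\pi=1/2$ and $\hat m_0=m_0$, and let $\hat m_1$ be (S10) with $\eta=0$. The squared nuisance errors are at most $\sigma\delta^2\le\varrho_\pi^2$ and $\sigma z^2h=\varrho_m^2$. Conditions (S13) hold for all sufficiently large $K$, and
$$t_0\gtrsim h\delta\asymp\varrho_\pi\varrho_mh^{-1/2}=\varrho_* .$$
Together with the parametric bound, this completes the proof. ∎

For the remaining results take
$$\sigma=1,\qquad p=h^{2-\nu},\qquad z=h^{\nu-1},\qquad\delta=cK^{-\bar\alpha},\qquad h^{3/2}\kappa=cK^{-\bar\beta}.$$
Then $pz=h$ and (S9) holds.

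In both designs, $\pi-1/2$ and $\eta$ are sums of disjoint smooth bumps. For the varying density this is true because $f_1$ is constant on the half-cell containing the support of $\phi$. Their derivatives in $y$ of any fixed order are $O(\delta)$ and $O(\kappa)$, uniformly in $k$. Thus
$$\|\pi-1/2\|_{C^\alpha}\lesssim\delta K^{\bar\alpha},\qquad\|\eta\|_{C^\beta}\lesssim\kappa K^{\bar\beta}.$$
By (S10), Assumption 4 holds for small $c$. Below, $K$ is always rounded up to a $d$th power.

*Theorem 2.* Use the varying density with
$$k=\lceil\sqrt{\log n}\rceil,\qquad K=ne^k,\qquad h=K^{-2\bar\beta/3},\qquad\kappa=c .$$
Since $n(n/K)^k\le1$ and $K\,900^{-k}\to\infty$, conditions (S13) hold for small $c$ and large $n$. By (S12),
$$t_0\gtrsim K^{-\bar\alpha-2\bar\beta/3}\,30^{-k}\ge n^{-\bar\alpha-2\bar\beta/3}e^{-C\sqrt{\log n}}.$$
The parametric bound covers the case $r_{\rm U}=1/2$. ∎

*Proposition 1.* The inequality $r_k<1/2$ is equivalent to (2). If it fails, the parametric bound suffices. If it holds, use the fixed density with
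$$K=n^{(k+1)/\{k(1+2\bar\alpha)+(4-2\nu)\bar\beta/3\}},\qquad h=K^{-2\bar\beta/3},\qquad\kappa=c,$$
where $c$ is small depending on $k$.

By (2), $2k\bar\alpha+(4-2\nu)\bar\beta/3<1$. This implies both $K\ge n$ and $K\delta^{2k-2}\to\infty$. The choice of $K$ gives $np(\delta^2n/K)^k\le1$. Hence (S13) holds for large $n$, and
$$t_0\gtrsim h\delta^k\asymp K^{-k\bar\alpha-2\bar\beta/3}\asymp n^{-r_k}.\qquad∎$$

*Theorem 3.* The first regime follows from the parametric bound, and the third is Proposition 1 with $k=1$. For the second, use the fixed density with
$$k=h=1,\qquad\kappa=cK^{-\bar\beta},\qquad K=n^{2/(1+2\bar\alpha+2\bar\beta)}\ge n .$$
Then $n^2\kappa^2\delta^2/K\le c^4$, so (S13) holds for small $c$ and large $n$. Finally, $t_0\gtrsim K^{-\bar\alpha-\bar\beta}\asymp n^{-r_{\rm K}}$. ∎

For $\nu=2$, every construction above has $z=h$. All quantile functions then have slopes in $[1/2,1]$, which justifies Remark 3.

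## S4 Technical Lemma

**Lemma 1.** *Let $F_u=\sum_{i=1}^{i_0}W_iH_i(u)$, where $i_0$ is fixed, $|W_i|\le C$, and each $H_i$ is a random nondecreasing left-continuous function from $(0,1)$ to $[0,1]$. Then $\{F_u\}$ is a Donsker class, and*
$$\mathbb E\sup_u|(\mathbb P_n-\mathbb E)F_u|\lesssim n^{-1/2}.$$
*The left side is $o(n^{-1/2})$ along any sequence of such processes for which $\sup_u\mathbb EF_u^2\to0$.*

*Proof.* The subgraphs of the functions $H_i(u)$ are nested in $u$, so they cannot shatter two points. Their uniform $L^2$ covering numbers are therefore polynomial (van der Vaart and Wellner, 1996, Theorem 2.6.7). Multiplication by a bounded variable and finite addition preserve this property. Left continuity gives pointwise measurability. A bounded class with these properties is Donsker (ibid., Theorem 2.5.2).

Rescale so that $|F_u|\le1$. Corollary 5.1 of Chernozhukov et al. (2014) states that, for such a class and any $t\in(0,1]$ with $\sup_u\mathbb EF_u^2\le t^2$,
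$$\sqrt n\,\mathbb E\sup_u|(\mathbb P_n-\mathbb E)F_u|\lesssim t\sqrt{\log(e/t)}+n^{-1/2}\log(e/t).$$
The constant depends only on the covering bound. Take $t=1$ for the first bound, and $t^2=\max(\sup_u\mathbb EF_u^2,n^{-1})$ for the second. ∎
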